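# LIMITS OF UNIFORM INFERENCE FOR HIGH-DIMENSIONAL QUANTILE REGRESSION: DISCRETE DESIGNS AND THE GEOMETRY OF NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile process of a high-dimensional location-shift model can be estimated at the root-$n$ rate when the error density has a bounded derivative. Sample quantiles need no such bound. We show that whether it is needed in regression depends on the arithmetic of the covariates. For every standardized design, we determine the large-sample minimax error over bounded error densities, up to a factor $\log p$ on either side, in terms of the lattices that carry projections of the design. Sub-Gaussian designs lose at most a factor $\log^2p$. In contrast, a two-level fractional factorial design, all of whose projections have bounded moments of every order, loses a factor $p^{1/4}$ up to logarithms. For independent binary covariates of frequency $q$, with $p\ge n$ and $s$ nonzero coefficients, we obtain the exact rate $\sqrt{\log p/n}\,\min(s\sqrt q,1/\sqrt q)$. Thus root-$n$ bands can be impossible with a single nonzero coefficient, and at $q\asymp1/s$ no debiasing method improves on the rate of the initial estimator.

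**Keyword:** Quantile process inference; minimax lower bounds; binary covariates; reverse Minkowski theorem; residual empirical process.

## 1 Introduction

Quantile methods are attractive in large regression problems because they ask little of the error distribution. Many such problems have discrete covariates, such as genotypes, word indicators and the factors of a designed experiment. We study how these two features interact in the model

$$Y_i=X_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $X_i\in\mathbb R^p$ is centered, $\beta$ has at most $s$ nonzero entries, and the errors are i.i.d. and independent of the covariates. The intercept is absorbed into $\varepsilon_i$, whose distribution function, density and quantile function are $F$, $f$ and $Q$. The regression quantile process is $\beta^*(\tau)=(Q(\tau),\beta^T)^T$. Our target is $Q$, the only coordinate that varies with $\tau$.

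Penalized quantile regression estimates $\beta^*(\tau)$ at the rate $\sqrt{s\log(p\vee n)/n}$, uniformly in $\tau$ (Belloni and Chernozhukov, 2011). Bradic and Kolar (2017) debias this estimator and derive a uniform Bahadur representation. It gives the rate $n^{-1/2}$ for $Q$ when $s^3\log^5(p\vee n)=o(n)$. They assume a sub-Gaussian design and a bound on $f'$. The recent uniform tests of Jacobson et al. (2026) also assume a bounded density derivative.

Smoothness is likewise assumed in the theory of residual empirical processes with many parameters (Portnoy, 1986; Mammen, 1996; Chen and Lockhart, 2001). Bücher et al. (2014) allow a discontinuous density, with the dimension and the error law held fixed. Lower bounds for linear functionals in sparse regression (Cai and Guo, 2017; Xie and Huang, 2026) exclude the parametric rate when $s\log p\gg\sqrt n$ or when the loading is spread over many coordinates. They give no obstruction for a single coordinate in the regime above. Since the sample quantiles of the errors converge at the rate $n^{-1/2}$ without any bound on $f'$, one might expect that a better estimator would remove that assumption.

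We show that it cannot be removed, and we quantify the loss for every design. The loss is governed by an index $\Lambda(P)$ of the design law $P$. This index is large when some projection of $X$ lies on a coarse translated lattice that stays far from the mean. The table lists the consequences when $f$ is bounded but $f'$ is unrestricted.

| Design | Minimax error for $Q$ | Range |
|---|---|---|
| No lattice-valued projection | $n^{-1/2}$ | $n\to\infty$ |
| Sub-Gaussian | at most $\log^2p/\sqrt n$ | $n\to\infty$ |
| Reed–Muller fraction of order $r$ | $p^{1/(2r)}/\sqrt n$, up to logarithms | lower bound for $n\ge3p\log(2p)$, upper bound as $n\to\infty$ |
| Independent Bernoulli$(q)$ | $\sqrt{\log p/n}\,\min(s\sqrt q,1/\sqrt q)$ | $p\ge n$, $s\log p\le n^{1/3}$, $q\ge1/(s^2\log p)$ |

The mechanism is a small oscillation in the error density. When the covariates lie on a lattice, certain changes of $\beta$ can be compensated exactly by a change in the phase of the oscillation. The oscillating factor then cancels from the likelihood, although its phase moves the quantiles.

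Several ingredients come from earlier work. Ritov and Bickel (1990) showed that information bounds can be unattainable over rough nonparametric classes. Oscillating densities and Gaussian smoothing of lattices are familiar in cryptography (Regev, 2004; Micciancio and Regev, 2007), where they build on the method of Banaszczyk (1993). Our upper and lower bounds are brought together by the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024). To our knowledge, the dependence of the minimax error on the arithmetic of the design, its characterization, and the resulting rates for discrete designs are new.

### 1.1 Organization of the Paper

Section 2 defines the minimax radius and the lattice index. Section 3 relates the two for a general design. Section 4 evaluates the index under tail conditions, and Section 5 treats binary covariates with $p\ge n$. Section 6 lists what remains open. All proofs are in the Supplementary Material.

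### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm and $\Pi_E$ for the orthogonal projection onto a subspace $E$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Put

$$\rho=\frac{s\log(p\vee n)}n,\qquad T_k=C_0\log(2k),$$

where $C_0$ is a sufficiently large absolute constant. The positive constants $c,C$, and those implied by $\asymp$, depend only on $\epsilon$ and $M$ below.

A lattice $\Gamma$ is a discrete subgroup of $\mathbb R^p$. Its determinant is its covolume within its span, with $\det\{0\}=1$. Its dual is $\Gamma^*=\{\ell\in\operatorname{span}\Gamma:\ell^T\gamma\in\mathbb Z\text{ for all }\gamma\in\Gamma\}$. We omit routine measurability arguments, which can be handled by fine finite grids.

## 2 Preliminaries: minimax radius and lattice index

Fix $\epsilon\in(0,1/4]$, let $\mathcal T=[\epsilon,1-\epsilon]$, and let $\|\cdot\|_{\mathcal T}$ be the supremum norm over $\mathcal T$. The following conditions are in force throughout.

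- **(D₀)** The error density satisfies $f\le M$ everywhere and $f\ge1/M$ on $[Q(\epsilon/2),Q(1-\epsilon/2)]$. Moreover, $\mathbb E\exp(\varepsilon^2/M^2)\le2$.
- **(X₀)** The $X_i$ are i.i.d. with a known law $P$ that has mean zero and covariance $I_p$.
- **(S)** The vector $\beta$ has at most $s$ nonzero entries, where $1\le s\le p$.

We take $M$ large enough that (D₀) holds for $N(x,1)$ with $|x|\le1$ and for every density between $\varphi/3$ and $3\varphi$. The lower bounds use only these laws. The tail condition on $\varepsilon$ serves only to obtain pilot estimators for the upper bounds.

The minimax radius is

$$R_n(P,s)=\inf\Big\{x:\ \text{some estimator }\widehat Q\text{ satisfies }\sup_{\beta,f}\mathbb P\big(\|\widehat Q-Q\|_{\mathcal T}>x\big)\le0.1\Big\}.$$

The midpoint of a confidence band is an estimator. Hence a band with uniform coverage $0.95$, whose width is at most $2x$ with probability $0.95$ uniformly over the model, must have $x\ge R_n(P,s)$. Comparing the error laws $N(0,1)$ and $N(n^{-1/2},1)$ gives

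$$R_n(P,s)\ge cn^{-1/2}. \tag{2.1}$$

A *lattice projection* of $P$ is a triple $(E,\Gamma,a)$ in which $E\ne\{0\}$ is a subspace, $\Gamma$ is a lattice spanning $E$, $a\in E$, and $\Pi_EX\in a+\Gamma$ almost surely. Define

$$\operatorname{mesh}(\Gamma)=\min_{\{0\}\ne\Gamma'\subseteq\Gamma}\det(\Gamma')^{1/\operatorname{rank}\Gamma'},\qquad \operatorname{off}(a+\Gamma)=\min_{x\in a+\Gamma}|x|,$$

where the first minimum is over sublattices. The *lattice index* of the design is

$$\Lambda(P)=\sup_{(E,\Gamma,a)}\min\{\operatorname{mesh}(\Gamma),\operatorname{off}(a+\Gamma)\}, \tag{2.2}$$

with $\Lambda(P)=0$ if there is no lattice projection. Since $\mathbb E|\Pi_EX|^2=\dim E$, the offset is at most $\sqrt{\dim E}$. In particular, $\Lambda(P)\le\sqrt p$.

## 3 Minimax Rate for a General Design

We begin with a finite sample lower bound.

**Theorem 3.1.** *Let $(E,\Gamma,a)$ be a lattice projection with $\dim E=k\le n$, and suppose that $E$ lies in the span of $s$ coordinate vectors. Suppose that, with probability at least $1/2$, the matrix $n^{-1}\sum_i\Pi_EX_iX_i^T\Pi_E$ has operator norm at most $2$. Then*

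$$R_n(P,s)\ge\frac{c\,\min\{\operatorname{mesh}(\Gamma),\operatorname{off}(a+\Gamma)\}}{\sqrt n\,\log(2k)}.$$

The next theorem shows that, in large samples, lattice projections are the only obstruction.

**Theorem 3.2.** *For every $p$ and every design law $P$ satisfying (X₀),*

$$c\Big(1+\frac{\Lambda(P)}{\log(2p)}\Big)\le\liminf_{n\to\infty}\sqrt nR_n(P,p)\le\limsup_{n\to\infty}\sqrt nR_n(P,p)\le C\big(1+\Lambda(P)\log(2p)\big).$$

The constants depend on neither $p$ nor $P$, and the design needs only two moments. If $f'$ is bounded by a fixed constant, least squares residuals give an upper limit of at most $C$ for every design, as (3.5) below shows. The index therefore measures the cost of dropping that bound.

The lower bounds use the densities

$$f_\theta(x)=\frac{\varphi(x)\{1+A\cos2\pi(x/h+\theta)\}}{Z_\theta},\qquad Z_\theta=1+Ae^{-2\pi^2/h^2}\cos2\pi\theta, \tag{3.1}$$

with period $h>0$, amplitude $A\in(0,1/2]$ and phase $\theta\in\mathbb R$. They are analytic and lie between $\varphi/3$ and $3\varphi$. Whenever $x^T\beta/h\equiv\theta\pmod1$,

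$$f_\theta(y-x^T\beta)=Z_\theta^{-1}\varphi(y-x^T\beta)\{1+A\cos(2\pi y/h)\}. \tag{3.2}$$

The last factor is free of the parameters. Nevertheless, the quantile function $Q_\theta$ of $f_\theta$ depends on the phase.

**Lemma 1.** *There are absolute constants $c_1,h_0>0$ such that, for $h\le h_0$ and all $\theta,\theta'$,*

$$\|Q_\theta-Q_{\theta'}\|_{\mathcal T}\ge c_1Ah\,|e^{2\pi i\theta}-e^{2\pi i\theta'}|.$$

The upper bounds screen candidate slopes, in the spirit of minimum distance from independence (Manski, 1983; Brown and Wegkamp, 2002). Let $\widehat F_b$ be the empirical distribution function of the residuals $Y_i-X_i^Tb$, and put $F_n=\widehat F_\beta$. For $v\in\mathbb R^p$ define

$$(K_vH)(t)=\int H(t+x^Tv)\,P(dx).$$

Given a data-dependent set $\mathcal C$ of $s$-sparse vectors, we retain

$$\mathcal B=\Big\{b\in\mathcal C:\ \sup_{b'\in\mathcal C}\|\widehat F_{b'}-K_{b'-b}\widehat F_b\|_\infty\le C_2\rho^{3/4}\Big\}. \tag{3.3}$$

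**Lemma 2.** *Let $\rho\le1$. For every $C_1$ there is $C_2=C_2(C_1,M)$ such that the following holds with probability at least $1-1/n$. If $\mathcal C$ contains $\beta$ and has diameter at most $C_1\sqrt\rho$, then $\beta\in\mathcal B$. Moreover, every $b\in\mathcal B$ satisfies, with $\delta=b-\beta$,*

$$\|F-K_{-\delta}K_\delta F\|_\infty\le2C_2\rho^{3/4}, \tag{3.4}$$

$$\|\widehat F_b-F_n\|_\infty\le\|K_\delta F-F\|_\infty+C_2\rho^{3/4}. \tag{3.5}$$

*Inequality (3.5) holds for all $b\in\mathcal C$.*

The bias of the residual distribution is $K_\delta F-F$, whereas screening controls its symmetrized version (3.4). The first can be large while the second is small if $X^T\delta$ lies on an arithmetic progression that misses zero. The estimator in Theorem 3.2 selects $b\in\mathcal B$ so that any such progression is fine or passes close to zero.

## 4 Tails of the Design

### 4.1 Sub-Gaussian Designs

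**Theorem 4.1.** *Suppose that $\mathbb P(v^TX\ge t)\le e^{-t^2/K^2}$ for all unit vectors $v$ and all $t\ge0$. Then $\Lambda(P)\le CK\log(2p)$, and for every $s$,*

$$\limsup_{n\to\infty}\sqrt nR_n(P,s)\le C\{1+K\log^2(2p)\}.$$

This covers every standardized design satisfying the sub-Gaussian condition of Bradic and Kolar (2017), with arbitrary dependence between coordinates. Some loss remains in this class. By Theorem 5.1 below, independent signs lose a factor of at least $c\sqrt{\log p}$.

### 4.2 Fractional Factorial Designs

Sub-Gaussian assumptions can often be relaxed to moment assumptions at little cost. Here the cost is polynomial.

Let $p=2^m$ and $1\le r\le m$, and index the coordinates by $x\in\{0,1\}^m$. Let $P_{m,r}$ be the law of

$$X=\big((-1)^{\psi(x)}\big)_{x\in\{0,1\}^m},$$

where $\psi$ is a uniformly random multilinear polynomial over $\mathbb F_2$ of degree at most $r$. This is a random run of the two-level fractional factorial design given by a Reed–Muller code. Any set of fewer than $2^{r+1}$ coordinates consists of independent uniform signs (MacWilliams and Sloane, 1977). In particular, (X₀) holds.

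**Theorem 4.2.** *The design $P_{m,r}$ has the following properties.*

(a) *Its lattice index satisfies $p^{1/(2r)}\le\Lambda(P_{m,r})\le4p^{1/(2r)}$.*

(b) *For all $n\ge3p\log(2p)$,*

$$R_n(P_{m,r},p)\ge\frac{c\,p^{1/(2r)}}{\sqrt n\,\log(2p)}.$$

*Moreover, $\limsup_n\sqrt nR_n(P_{m,r},p)\le Cp^{1/(2r)}\log(2p)$.*

(c) *If $r\ge2$, then $\{\mathbb E(v^TX)^{2j}\}^{1/(2j)}\le2^j|v|$ for all $v\in\mathbb R^p$ and all integers $j\ge1$.*

For $r=2$, the covariates are seven-wise independent signs, and each moment of each unit projection is bounded independently of $p$. Yet the minimax error is of order $p^{1/4}/\sqrt n$ up to logarithms. For $r=1$, the largest possible order $\sqrt p$ of the index is attained.

The lower bound transfers to sparse models of any ambient dimension. Use $P_{m,r}$ for the first $2^m\in(s/2,s]$ coordinates and append independent signs. Theorem 3.1 then gives the bound $cs^{1/(2r)}/\{\sqrt n\log(2s)\}$ whenever $n\ge3s\log(2s)$.

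## 5 Binary Covariates in High Dimensions

Let $P_q$ be the law with independent coordinates $X_j=(B_j-q)/\sqrt{q(1-q)}$, where $B_j$ is Bernoulli$(q)$. For these designs we obtain matching finite sample bounds.

**Theorem 5.1.** *Suppose that $p\ge n$, $s\log p\le n^{1/3}$ and $1/(s^2\log p)\le q\le1/2$. For $n\ge C$,*

$$R_n(P_q,s)\asymp\sqrt{\frac{\log p}n}\,\min\Big(s\sqrt q,\frac1{\sqrt q}\Big).$$

*The lower bound remains valid when $p\ge n$ is replaced by $p\ge s^3\vee C$.*

The sparsity range contains that of Bradic and Kolar (2017). At $q=1/2$ their design condition holds, and the rate is $\sqrt{\log p/n}$ even for $s=1$. At $q\asymp1/s$ the rate is $\sqrt{s\log p/n}$, the rate available before any debiasing. For standard Gaussian covariates, the estimator used in the proof attains $n^{-1/2}$ throughout this range. The loss is therefore caused by discreteness.

We can also determine how a bound on $f'$ enters the rate. Let $R_n^B$ be the minimax radius under the additional condition that $f$ is continuously differentiable with $|f'|\le B$. The constant $B$ may depend on $n$.

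**Corollary 5.2.** *Under the conditions of Theorem 5.1, with $q=1/(2s)$ and $B\ge2$,*

$$R_n^B(P_q,s)\asymp\frac1{\sqrt n}+\min\Big(B\,\frac{s\log p}n,\ \sqrt{\frac{s\log p}n}\Big).$$

The quantity $Bs\log p/n$ is the order of the quadratic Taylor term in a debiasing expansion. For this design no estimator avoids it, up to the point where it cancels the whole gain from debiasing.

## 6 Discussion

For discrete designs, a smoothness condition on the error density is a statistical requirement of uniform root-$n$ quantile inference. Its cost cannot be read from the covariance or from any fixed number of moments of the design. Our least favourable densities change with $n$, so the results concern uniformity over error laws. They do not contradict limit theorems for one fixed smooth law.

Three questions remain open. First, the upper bound in Theorem 3.2 holds as $n\to\infty$ for each design, and we have no general bound on the sample size it requires. Such a bound would have to account for projections that are only close to a lattice. Second, the worst-case loss for sub-Gaussian designs is located only between $\sqrt{\log p}$ and $\log^2p$. Third, our estimators use the design law and an exhaustive search, and we do not know whether efficient procedures attain the same rates.

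# Supplementary Material

We first collect the tools taken from the literature. The proofs then follow the order of the sections, with theorems preceding their lemmas.

## 7 Technical Proofs

### 7.1 Preparatory Lemmas

We use four published results.

- **Reverse Minkowski theorem** (Regev and Stephens-Davidowitz, 2024). If every sublattice of a lattice $\Gamma\subset\mathbb R^k$ has determinant at least $1$, then $\sum_{\gamma\in\Gamma}e^{-\pi t^2|\gamma|^2}\le3/2$ for $t=10(\log k+2)$.
- **Choquet–Deny theorem** (Choquet and Deny, 1960). Suppose that $H:\mathbb R\to\mathbb R$ is bounded and continuous and that $H(x)=\mathbb EH(x+V)$ for all $x$. Then every element of the closed group generated by the support of $V$ is a period of $H$.
- **Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Let a class of sets have shatter coefficient $\mathbb S$, and put $\nu=n^{-1}\log\{8n\,\mathbb S(2n)\}$. With probability at least $1-1/n$, every set $D$ in the class satisfies $|\mathbb P_nD-\mathbb PD|\le C(\sqrt{\nu\,\mathbb PD}+\nu)$.
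- **Normal approximation** (Chen et al., 2011, Chapter 4). Let $\xi_j$ be independent and centered, with total variance $\sigma^2>0$, and let $\xi\sim N(0,\sigma^2)$. For every $1$-Lipschitz $H$, we have $|\mathbb EH(\sum_j\xi_j)-\mathbb EH(\xi)|\le C\sigma^{-2}\sum_j\mathbb E|\xi_j|^3$.

We also use standard facts about lattices. A lattice has finitely many sublattices with determinant below a given number. If $E$ is spanned by vectors of a lattice $L$, then $\Pi_{E^\perp}L$ is a lattice and

$$\det L=\det(L\cap E)\det(\Pi_{E^\perp}L). \tag{7.1}$$

If $V$ is spanned by vectors of $L^*$, then $L\cap V^\perp$ has rank $\operatorname{rank}L-\dim V$ and

$$\det(L\cap V^\perp)=\det L\,\det(L^*\cap V). \tag{7.2}$$

Any two sublattices of a lattice satisfy (see Grayson, 1984)

$$\det(\Gamma_1+\Gamma_2)\det(\Gamma_1\cap\Gamma_2)\le\det\Gamma_1\det\Gamma_2. \tag{7.3}$$

**Lemma 3.** *Let $\Gamma$ have rank at most $k$, let $a\in\operatorname{span}\Gamma$, and let $0<\lambda\le\operatorname{mesh}(\Gamma)/T_k$. Then*

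$$\sum_{\gamma\in\Gamma\setminus\{0\}}e^{-|\gamma|^2/\lambda^2}\le\frac12,\qquad\sum_{x\in a+\Gamma}e^{-2|x|^2/\lambda^2}\le\frac32e^{-\operatorname{off}(a+\Gamma)^2/\lambda^2}.$$

*Proof.* The first inequality is the reverse Minkowski theorem for $\Gamma/\operatorname{mesh}(\Gamma)$. By Poisson summation, the periodic function $a\mapsto\sum_{x\in a+\Gamma}e^{-|x|^2/\lambda^2}$ has nonnegative Fourier coefficients. It is therefore largest at $a=0$, where it is at most $3/2$. Bounding the remaining factor $e^{-|x|^2/\lambda^2}$ by its maximum over $a+\Gamma$ gives the second inequality. □

Finally, (D₀) implies that any distribution function $\widehat F$ with $\|\widehat F-F\|_\infty<\epsilon/2$ satisfies

$$\|\widehat F^{-1}-Q\|_{\mathcal T}\le M\|\widehat F-F\|_\infty. \tag{7.4}$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|F_n-F\|_\infty\le2/\sqrt n$ with probability at least $0.99$. Our estimators have the form $\widehat F_b^{-1}$, and $\rho^{3/4}\le n^{-1/2}$ wherever they are used. By (3.5) and (7.4), each upper bound thus reduces to a bound on $\|K_\delta F-F\|_\infty$.

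### 7.2 Proofs for Section 3

*Proof of Theorem 3.1.* Put

$$\lambda=\min\{\operatorname{mesh}(\Gamma),\operatorname{off}(a+\Gamma)\}/T_k,\qquad h=\lambda/\sqrt n,\qquad A=1/2.$$

The offset is at most $\sqrt k\le\sqrt n$, so $h\le1/T_k\le h_0$.

To each $\ell\in\Gamma^*$ associate the slope $\beta=h\ell$, which is $s$-sparse, and the density $f_\theta$ with $\theta=a^T\ell$. Then $X^T\beta/h\equiv\theta\pmod1$ almost surely. Give $\ell$ the prior proportional to $Z_\theta^n\exp(-nh^2|\ell|^2/2)$. By (3.2), the posterior on $\Gamma^*$ is proportional to

$$w(\ell)=\exp\{-\tfrac12(\ell-\ell_0)^T\Omega(\ell-\ell_0)\},\qquad\Omega=h^2\Big(nI_E+\sum_i\Pi_EX_iX_i^T\Pi_E\Big),$$

for a data-dependent $\ell_0\in E$.

On the event in the statement, $\Omega\preceq3\lambda^2I_E$. Hence the Fourier transform of $w$ on $E$ satisfies

$$|\widehat w(\xi)|=\widehat w(0)e^{-2\pi^2\xi^T\Omega^{-1}\xi}\le\widehat w(0)e^{-2|\xi|^2/\lambda^2}.$$

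Let $z=e^{2\pi i\theta}$. Poisson summation and Lemma 3 give

$$\big|\mathbb E[z\mid\text{data}]\big|=\frac{|\sum_{\gamma\in\Gamma}\widehat w(\gamma-a)|}{\sum_{\gamma\in\Gamma}\widehat w(\gamma)}\le\frac{\frac32e^{-T_k^2}}{1-\frac12}\le0.1. \tag{7.5}$$

Consider any estimator $\widehat Q$. By Lemma 1, the values of $z$ for which $\|\widehat Q-Q_\theta\|_{\mathcal T}\le c_1Ah/10$ form a set of diameter at most $1/5$. Let $\alpha$ be its posterior probability. If the set contains a point $z_0$, then $\operatorname{Re}(\bar z_0z)\ge0.98$ throughout the set. Thus (7.5) gives $0.98\alpha-(1-\alpha)\le0.1$, and so $\alpha<0.56$.

The Bayes probability of an error larger than $c_1Ah/10$ is therefore at least $0.44/2>0.1$. Hence $R_n(P,s)\ge c_1h/20$. □

*Proof of Theorem 3.2.* For each lattice projection, the conditions of Theorem 3.1 hold for large $n$ by the law of large numbers. Together with (2.1), this proves the lower bound. We prove the upper bound in three steps.

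**Step 1: splitting the lattice.** Let $X'$ be an independent copy of $X$, and put

$$L=\{\ell\in\mathbb R^p:\ \ell^T(X-X')\in\mathbb Z\text{ almost surely}\}.$$

This is a closed subgroup. It contains no line by (X₀), so it is a lattice.

Put $\mu=\Lambda+1/T_p$, where $\Lambda=\Lambda(P)$. Choose a sublattice $L_1\subseteq L$, possibly $\{0\}$, that minimizes $\mu^{\operatorname{rank}L_1}\det L_1$. Let $E$ be its span. Minimality implies $L_1=L\cap E$. Write $\Pi^\perp=\Pi_{E^\perp}$ and $L_2=\Pi^\perp L$.

A sublattice $L'\subseteq L_2$ of rank $j$ has a preimage in $L$ of rank $\operatorname{rank}L_1+j$. By (7.1), the preimage has determinant $\det L_1\det L'$. Minimality gives $\det L'\ge\mu^{-j}$, so Lemma 3 yields

$$\sum_{\ell\in L_2\setminus\{0\}}e^{-\mu^2T_p^2|\ell|^2}\le\frac12. \tag{7.6}$$

Suppose that $E\ne\{0\}$, and let $\Gamma=L_1^*$. Then $\Pi_E(X-X')\in\Gamma$ almost surely, so $\Pi_EX$ lies in a single coset $a+\Gamma$. For a $j$-dimensional subspace $V$ spanned by vectors of $\Gamma$, comparing $L_1$ with $L_1\cap V^\perp$ and using (7.2) gives $\det(\Gamma\cap V)\ge\mu^j$. Thus $\operatorname{mesh}(\Gamma)\ge\mu>\Lambda$. By (2.2), the offset is at most $\Lambda$, and we may choose $|a|\le\Lambda$. If $E=\{0\}$, put $a=0$.

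**Step 2: the estimator.** Let $\widetilde\beta$ be the least squares estimator without an intercept, and put $G_n=\sqrt n(\widetilde\beta-\beta)$. With $\eta=8M\mu T_p$, define the compact convex sets

$$\mathcal G_0=\{g:\ |g|\le10M\sqrt p,\ |a^Tg|\le10M(1+\Lambda)\},$$

$$\mathcal G=\{g\in\mathcal G_0:\ 2|g^T\ell|\le\eta|\ell|^2\text{ for all }\ell\in L_2\}.$$

Let $G\sim N(0,\sigma^2I_p)$ with $\sigma\le M$. Chebyshev's inequality, the Gaussian tail bound and (7.6) give

$$\mathbb P(G\notin\mathcal G)\le0.02+2\sum_{\ell\in L_2\setminus\{0\}}e^{-8\mu^2T_p^2|\ell|^2}\le0.02+2\cdot2^{-8}<0.03.$$

Under (D₀), $\mathbb E\varepsilon^2\in[c,M^2]$. Along any sequence of error laws with $\mathbb E\varepsilon^2\to\sigma^2$, the Lindeberg theorem shows that $G_n$ converges in law to $N(0,\sigma^2I_p)$. The boundary of a convex set is Lebesgue null. A subsequence argument therefore gives $\mathbb P(G_n\in\mathcal G)\ge0.96$ for large $n$, uniformly in $(\beta,f)$.

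Take $\mathcal C=\widetilde\beta+n^{-1/2}\mathcal G_0$, which has diameter at most $20M\sqrt\rho$. Choose $\widehat\beta\in\mathcal B$ to minimize $n|\Pi^\perp(b-\widetilde\beta)|^2$ within $1/n$. If $\mathcal B$ is empty, set $\widehat\beta=0$.

When $G_n\in\mathcal G$ and the event of Lemma 2 holds, $\beta\in\mathcal B$. Then $\delta=\widehat\beta-\beta$, $u=\sqrt n\,\delta$ and $g=G_n$ satisfy (3.4) and

$$g\in\mathcal G,\qquad u\in2\mathcal G_0,\qquad|\Pi^\perp u|^2\le2g^T\Pi^\perp u+1/n. \tag{7.7}$$

**Step 3: the bias.** Consider any deterministic sequence $(g_n,u_n,F^{(n)})$ satisfying (D₀), (3.4) and (7.7), and any real numbers $t_n$. Define

$$H_n(x)=\sqrt n\{F^{(n)}(t_n+x/\sqrt n)-F^{(n)}(t_n)\}.$$

The bias at $t_n$, multiplied by $\sqrt n$, equals $\mathbb EH_n(X^Tu_n)$. It suffices to show that

$$\limsup_n|\mathbb EH_n(X^Tu_n)|\le M\max\{\eta,\,20M(1+\Lambda)\}, \tag{7.8}$$

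because the right side is at most $C(1+\Lambda T_p)$.

The functions $H_n$ are nondecreasing, $M$-Lipschitz and zero at the origin. From any subsequence we can extract a further one along which $g_n\to g$, $u_n\to u$ and $H_n\to H$ locally uniformly. Put $W=X^Tu$ and $W'=X'^Tu$. Since $\sqrt n\rho^{3/4}\to0$, dominated convergence and (3.4) give

$$H(x)=\mathbb EH(x+W-W')\quad\text{for all }x,\qquad\mathbb EH_n(X^Tu_n)\to\mathbb EH(W).$$

If $u=0$, the limit is zero. Otherwise, the support of $W-W'$ generates a closed group that is either $\mathbb R$ or $h\mathbb Z$ with $h>0$. Apply the Choquet–Deny theorem to the bounded functions $x\mapsto H(x+y)-H(x)$. For every $d$ in the group and every $y$, it gives

$$H(y+d)=H(y)+H(d).$$

If the group is $\mathbb R$, then $H$ is linear and $\mathbb EH(W)=0$.

If the group is $h\mathbb Z$, then $J(x)=H(x)-xH(h)/h$ is $h$-periodic, $M$-Lipschitz and zero at the origin. Also $W\in w_0+h\mathbb Z$ almost surely for some $w_0$. Since $\mathbb EW=0$,

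$$|\mathbb EH(W)|=|J(w_0)|\le M\operatorname{dist}(w_0,h\mathbb Z).$$

Moreover $u/h\in L$, and there are two cases.

- If $\ell=\Pi^\perp u/h$ is nonzero, then $\ell\in L_2$. The limit of (7.7) gives $h^2|\ell|^2\le2h\,g^T\ell\le h\eta|\ell|^2$. Thus $\operatorname{dist}(w_0,h\mathbb Z)\le h\le\eta$.
- If $\Pi^\perp u=0$, then $u/h\in L_1=\Gamma^*$. We may therefore take $w_0=a^Tu$, and $|w_0|\le20M(1+\Lambda)$.

This proves (7.8). □

*Proof of Lemma 1.* Let $F_\theta$ be the distribution function of $f_\theta$, and write $z=e^{2\pi i\theta}$ and $z'=e^{2\pi i\theta'}$. Two integrations by parts give, uniformly in $t$,

$$I(t):=\int_{-\infty}^t\varphi(x)e^{2\pi ix/h}\,dx=\frac h{2\pi i}\varphi(t)e^{2\pi it/h}+O(h^2).$$

Since $Z_\theta F_\theta=\Phi+A\operatorname{Re}(zI)$,

$$Z_\theta(F_\theta-F_{\theta'})=A\operatorname{Re}\{(z-z')I\}-(Z_\theta-Z_{\theta'})F_{\theta'}.$$

The last term is at most $Ae^{-2\pi^2/h^2}|z-z'|$ in absolute value. Choose $t\in[0,h]$ so that $(z-z')e^{2\pi it/h}/i$ is real and nonnegative. For small $h$, we obtain $|F_\theta(t)-F_{\theta'}(t)|\ge cAh|z-z'|$.

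The level $\tau=F_\theta(t)=1/2+O(h)$ belongs to $\mathcal T$, and $Q_\theta(\tau)=t$. As $f_{\theta'}\le2$,

$$2|Q_{\theta'}(\tau)-Q_\theta(\tau)|\ge|\tau-F_{\theta'}(t)|\ge cAh|z-z'|.\qquad\square$$

*Proof of Lemma 2.* For a $2s$-sparse vector $\delta$ and real numbers $t,w$, the function

$$\mathbb 1\{\varepsilon\le t+w+X^T\delta\}-\mathbb 1\{\varepsilon\le t\}$$

is the difference of the indicators of two sets, each an intersection of two half-spaces. Both sets have probability at most $M(|w|+|\delta|)$. Sauer's lemma and a union over supports bound the shatter coefficient of all such sets by $p^{2s}(2n+1)^{Cs}\le e^{Cn\rho}$.

Put $U_n=F_n-F$. By the relative deviation inequality, with probability at least $1-1/n$,

$$|\widehat F_{\beta+\delta}(t+w)-K_\delta F(t+w)-U_n(t)|\le C\big\{\sqrt{\rho(|w|+|\delta|)}+\rho\big\}$$

for all such $\delta,t,w$. Integrate $w$ against the law of $X^Tv$ and apply Jensen's inequality. For all $b\in\mathcal C$ and $|v|\le C_1\sqrt\rho$, this gives

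$$\|K_v\widehat F_b-K_vK_{b-\beta}F-U_n\|_\infty\le\tfrac12C_2\rho^{3/4}.$$

The case $v=0$ yields (3.5). Subtracting two instances shows that, for $b,b'\in\mathcal C$, the function $\widehat F_{b'}-K_{b'-b}\widehat F_b$ is uniformly within $C_2\rho^{3/4}$ of

$$K_{b'-\beta}F-K_{b'-b}K_{b-\beta}F.$$

This expression vanishes when $b=\beta$, so $\beta\in\mathcal B$. Taking $b\in\mathcal B$ and $b'=\beta$ gives (3.4). □

### 7.3 Proofs for Section 4

*Proof of Theorem 4.1.* Let $(E,\Gamma,a)$ be a lattice projection. For $x\in a+\Gamma$, the tail bound in the direction of $x$ gives $\mathbb P(\Pi_EX=x)\le e^{-|x|^2/K^2}$. If both the mesh and the offset were at least $\sqrt2KT_p$, Lemma 3 with $\lambda=\sqrt2K$ would give

$$1\le\sum_{x\in a+\Gamma}e^{-|x|^2/K^2}\le\tfrac32e^{-T_p^2}<1.$$

Hence $\Lambda(P)\le\sqrt2KT_p$. Now apply Theorem 3.2 and the inequality $R_n(P,s)\le R_n(P,p)$. □

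*Proof of Theorem 4.2.* **Part (a).** Identify $\mathbb R^p$ with the real functions on $\{0,1\}^m$. For $I\subseteq\{1,\dots,m\}$, let $x_I=\prod_{i\in I}x_i$. Let $\Gamma$ be the lattice with basis

$$2^{\lceil|I|/r\rceil}x_I,\qquad I\subseteq\{1,\dots,m\}.$$

For $r=2$, this is a scaled lattice of Barnes and Wall (1959). The monomials have a unitriangular evaluation matrix, and the average of $|I|$ is $m/2$. Thus

$$\mu:=\det(\Gamma)^{1/p}\in[p^{1/(2r)},\,2p^{1/(2r)}].$$

The lattice $\Gamma$ is closed under pointwise multiplication, since $\lceil|I|/r\rceil+\lceil|J|/r\rceil\ge\lceil|I\cup J|/r\rceil$.

We first show that $\operatorname{mesh}(\Gamma)=\mu$. By (7.3), the sum of two sublattices attaining the mesh also attains it. There is therefore a largest such sublattice, and its span is invariant under every orthogonal symmetry of $\Gamma$. These symmetries include multiplication by $1-2x_i$ and the substitutions $x_i\mapsto1-x_i$. The multiplications have one-dimensional joint eigenspaces, so an invariant subspace is a coordinate subspace. The substitutions act transitively on the coordinates. Hence the largest minimizer has full rank, and so it equals $\Gamma$.

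Let $\Gamma_0\subset\Gamma$ consist of the polynomials with even constant coefficient, so that $2\Gamma\subseteq\Gamma_0$. Every design point is, up to sign, a product of factors $1-2x_I$ with $1\le|I|\le r$. Hence $X\in\mathbf 1+\Gamma_0$. All entries of all vectors in this coset are odd, so its offset is $\sqrt p$. Also $\operatorname{mesh}(\Gamma_0)\ge\mu$. The lattice projection $(\mathbb R^p,\Gamma_0,\mathbf 1)$ therefore gives $\Lambda\ge p^{1/(2r)}$.

For the reverse bound, partition a nonempty set $I$ into $\lceil|I|/r\rceil$ blocks $J$ of size at most $r$. Then

$$2^{\lceil|I|/r\rceil}x_I=\prod_J\{1-(-1)^{x_J}\}.$$

Expanding the product gives an integer combination of design points whose coefficients sum to zero. The same is true of $2\cdot\mathbf 1=\mathbf 1-(-\mathbf 1)$. Thus the differences of design points generate $\Gamma_0$.

It follows that any lattice projection $(E,\Gamma',a)$ has $\Gamma'\supseteq2\Pi_E\Gamma$. So $\Pi_E\Gamma$ is a lattice of rank $k=\dim E$, and $\Gamma\cap E^\perp$ has rank $p-k$. By (7.1), $\det(\Pi_E\Gamma)\le\mu^p/\mu^{p-k}=\mu^k$. Hence $\operatorname{mesh}(\Gamma')\le2\mu\le4p^{1/(2r)}$.

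**Part (b).** Since $|X|^2=p$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) shows that $n^{-1}\sum_iX_iX_i^T$ has norm above $2$ with probability at most $p(e/4)^{n/p}$. This is at most $1/2$ when $n\ge3p\log(2p)$. Apply Theorem 3.1 to $(\mathbb R^p,\Gamma_0,\mathbf 1)$. The upper bound follows from part (a) and Theorem 3.2.

**Part (c).** We use the connection between such moments and self-dual codes, as in Nebe et al. (2001). For $y_1,\dots,y_{2j}\in\mathbb F_2^m$, the expectation $\mathbb E\prod_lX_{y_l}$ equals $1$ if $\sum_l\psi(y_l)=0$ for every $\psi$ of degree at most $r$, and equals $0$ otherwise. In the first case, taking $\psi=x_ix_{i'}$ shows that the rows of the $m\times2j$ matrix $(y_1,\dots,y_{2j})$ span a self-orthogonal subspace $U\subseteq\mathbb F_2^{2j}$.

Every such $U$ lies in a subspace $V$ with $V=V^\perp$. Indeed, if $\dim U<j$, then $U^\perp/U$ has dimension at least $2$. The linear functional $u\mapsto u\cdot u$ has a nonzero kernel on this quotient, so $U$ can be enlarged. There are at most $2^{2j^2}$ possible subspaces $V$.

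Fix $V$, and choose a set $I$ of $j$ coordinates onto which $V$ projects bijectively. A vector of $V^\perp$ supported in $I$ must vanish. Since $V=V^\perp$, the projection of $V$ onto the complementary coordinates is also bijective. Thus, as the matrix ranges over those with all rows in $V$, each of $(y_l)_{l\in I}$ and $(y_l)_{l\notin I}$ ranges once over $(\mathbb F_2^m)^j$. The Cauchy–Schwarz inequality bounds the corresponding sum of $\prod_l|v_{y_l}|$ by $|v|^{2j}$. Summing over $V$ gives $\mathbb E(v^TX)^{2j}\le2^{2j^2}|v|^{2j}$. □

### 7.4 Proofs for Section 5

*Proof of Theorem 5.1.* The assumptions imply

$$\frac{\log p}{nq}\le n^{-1/3},\qquad\frac{s\log^2p}{nq}\le1. \tag{7.9}$$

**Part I: lower bound.** We combine (3.2) with a uniform prior on supports, as in Ingster et al. (2010). Let $c_0\le1/6$ be a small absolute constant, and put

$$k=\min\{s,\lfloor1/(2q)\rfloor\},\qquad\kappa^2=\frac{c_0\log p}n,\qquad h=\frac\kappa{\sqrt{q(1-q)}},\qqu\theta=-kq.$$

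Then $\min(sq,1/4)\le kq\le1/2$. By (7.9),

$$h^2\le n^{-1/3},\qquad h^2k\le1/3,\qquad nh^4kq\le4c_0^2.$$

Under the null hypothesis, $\beta=0$ and the error density is $f_0$. Under the alternative, $\beta=\kappa\mathbf 1_S$ for a uniformly chosen $k$-subset $S$ of the coordinates, and the error density is $f_\theta$. For each $S$,

$$W_S:=\kappa X^T\mathbf 1_S=h\Big(\sum_{j\in S}B_j-kq\Big),$$

so (3.2) applies. The likelihood ratio for one observation is $\mathcal L_S=(Z_0/Z_\theta)\exp(YW_S-W_S^2/2)$. Completing the square gives

$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}\mid X]=\frac{Z_0Z_{2\theta}}{Z_\theta^2}\,e^{W_SW_{S'}}.$$

The $n$th power of the prefactor tends to $1$, since $h^2\le n^{-1/3}$.

Let $V=\sum_{j\in S\cup S'}B_j\le2k$. Then

$$|W_SW_{S'}|\le h^2(V+kq)^2\le V+1.$$

Since $\mathbb P(V=j)\le(2kq)^j/j!$ and $2kq\le1$, we have $\mathbb E(V+kq)^4e^{V+1}\le Ckq$. The inequality $e^x\le1+x+x^2e^{|x|}$ now yields

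$$\mathbb Ee^{W_SW_{S'}}\le1+\kappa^2|S\cap S'|+Ch^4kq.$$

Choose $c_0$ so that $Cnh^4kq\le0.1$. For independent uniform $k$-subsets and $x\ge1$, Hoeffding (1963, Theorem 4) gives $\mathbb Ex^{|S\cap S'|}\le\{1+(x-1)k/p\}^k$. The chi-square divergence of the mixture from the null therefore satisfies

$$1+\chi^2\le(1+o(1))\,e^{0.1}\,\mathbb E\,p^{c_0|S\cap S'|}\le(1+o(1))\exp(0.1+k^2p^{c_0-1}).$$

Since $k^2\le p^{2/3}$, we have $\chi^2\le1/4$ for large $n$ and $p$. The total variation distance is then at most $1/4$, so every test has an error probability of at least $3/8$.

By Lemma 1, the two quantile functions are separated by at least $2c_1Ah\sin(\pi kq)\ge4c_1Ahkq$. Thus

$$R_n(P_q,s)\ge cA\sqrt{\frac{\log p}{nq}}\,\min(sq,1). \tag{7.10}$$

Taking $A=1/2$ proves the lower bound.

**Part II: upper bound.** Put $\gamma=C\sqrt{\log p/n}$ and $\widehat\Sigma=n^{-1}\sum_iX_iX_i^T$. Each coordinate of $X$ is bounded by $q^{-1/2}$. Bernstein's inequality, a union bound and (7.9) show that, with probability $1-o(1)$,

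$$\Big\|n^{-1}\sum_iX_i\varepsilon_i\Big\|_\infty\le\gamma,\qquad\min_j\widehat\Sigma_{jj}\ge\frac34,$$

$$\max_{j\ne l}|\widehat\Sigma_{jl}|\le C\Big(\sqrt{\frac{\log p}n}+\frac{\log p}{nq}\Big)\le\frac1{8s}.$$

Let $\mathcal C$ consist of the $s$-sparse vectors $b$ with $\|n^{-1}\sum_iX_i(Y_i-X_i^Tb)\|_\infty\le\gamma$. On this event, $\beta\in\mathcal C$. For $b\in\mathcal C$, the $2s$-sparse vector $\delta=b-\beta$ satisfies

$$\tfrac12\|\delta\|_\infty\le\|\widehat\Sigma\delta\|_\infty\le2\gamma.$$

Hence $\mathcal C$ has diameter at most $C\sqrt\rho$, and Lemma 2 applies. Choose any $b\in\mathcal B$. We bound its bias in two ways.

First, $\mathbb E|X_j|\le2\sqrt q$, so

$$\|K_\delta F-F\|_\infty\le2M\sqrt q\sum_j|\delta_j|\le Cs\gamma\sqrt q. \tag{7.11}$$

Second, let $\mathsf N$ denote convolution with $N(0,|\delta|^2)$. The summands $\delta_jX_j$ are bounded by $4\gamma/\sqrt q$. Normal approximation gives $\|K_{\pm\delta}H-\mathsf NH\|_\infty\le C\gamma/\sqrt q$ for every $M$-Lipschitz $H$. Together with (3.4), this implies

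$$\|F-\mathsf N^2F\|_\infty\le C(\rho^{3/4}+\gamma/\sqrt q).$$

The function $(1+e^{-\omega^2/2})^{-1}-1$ is a Schwartz function, so it is the Fourier transform of an integrable function. Consequently $I+\mathsf N$ is invertible on bounded functions. By scaling, the norm of its inverse is bounded by an absolute constant. Since $F-\mathsf NF=(I+\mathsf N)^{-1}(F-\mathsf N^2F)$,

$$\|K_\delta F-F\|_\infty\le C(\rho^{3/4}+\gamma/\sqrt q). \tag{7.12}$$

Our assumptions give $\rho^{3/4}\le n^{-1/2}$, and the claimed rate is at least $n^{-1/2}$. Thus (7.11) and (7.12) complete the proof.

For standard Gaussian covariates, the same pilot bounds hold and $K_\delta=\mathsf N$. The term $\gamma/\sqrt q$ is then absent from (7.12), which gives the rate $n^{-1/2}$ noted in Section 5. □

*Proof of Corollary 5.2.* Since $\mathbb EX=0$, Taylor's theorem gives

$$\|K_\delta F-F\|_\infty\le\min\{M|\delta|,\ B|\delta|^2/2\}.$$

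The estimator of Part II has $|\delta|\le C\sqrt\rho$, which proves the upper bound.

For the lower bound, the construction of Part I has $h\asymp\sqrt\rho$, and (3.1) gives $|f_\theta'|\le1+6A/h$. With $A=\min\{1/2,Bh/12\}$, both hypotheses satisfy $|f'|\le B$. The argument for (7.10) then gives $R_n^B\ge c\min(B\rho,\sqrt\rho)$. The normal laws used for (2.1) also satisfy the derivative bound, and they supply the term $n^{-1/2}$. □
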